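# On Self-Organizing Nonlinear Whitening: A Polynomial-Time Approximation Scheme for the Brenier Map of Well-Conditioned Log-Concave Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Gaussian data with covariance $Q$, the matrix $Q^{-1/2}$ gives the optimal transport (Brenier) map to the standard Gaussian. For other data this map is generally nonlinear, and the usual nonparametric guarantees require exponentially many samples in the dimension $d$. We give an adaptive rule that learns the map from independent samples of any smooth density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$ and mean of norm at most $\sqrt d$. For fixed $\kappa$ and $\varepsilon$, it reaches mean squared error $\varepsilon$ per coordinate with $d^{O(\kappa^4/\varepsilon)}$ samples, weights, and operations. No independence between coordinates, sparsity, or bound on higher derivatives is assumed. When the network is enlarged in stages, it converges with probability one to the exact map. The main tool is a polynomial approximation theorem for these densities whose constants do not depend on $d$. We also determine the minimax rate when $\kappa=2$, the score is within unit mean squared distance of an affine function, and the error includes the Jacobian. With $d^q$ samples, $q$ a sufficiently large constant and $d\to\infty$, the rate is of order $1/q$, and the rule attains it.**

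***Index Terms*—Adaptive learning, Gaussianization, log-concave densities, optimal transport, polynomial approximation.**

## I. Introduction

This study asks whether a network can learn to turn a stream of non-Gaussian patterns into Gaussian ones at a cost polynomial in the dimension. The starting point is the algorithm of Chatterjee and Roychowdhury [1],

$$W(k+1)=W(k)+\eta(k)\big(I-y(k)y(k)^\top\big),\qquad y(k)=W(k)x(k).\tag{1}$$

Under their assumptions, $W(k)$ converges with probability one to the positive definite matrix $Q^{-1/2}$. All their class-separability features are built on this layer. It captures a Gaussian class completely. For other classes, they suggest first applying a nonlinear transform that makes the data closer to Gaussian, but they do not learn that transform.

There is a canonical choice for it. Among maps that send the data distribution $\mu$ to the standard Gaussian $\gamma$, the one with the least mean squared displacement is the *Brenier map* $T$. It is the gradient of a convex function [2], and it equals $Q^{-1/2}(x-m)$ for Gaussian data with mean $m$. Learning $T$ is thus the nonlinear form of the problem solved by (1).

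The nonlinear part does not disappear in high dimension. If $x$ is a rotation of a vector with independent, identically distributed non-Gaussian coordinates, every affine map has mean squared distance at least a constant times $d$ from $T$.

### A. Algorithm and Results in Outline

We consider smooth densities $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$ and $\|m\|\le\sqrt d$. The learner knows $\kappa$ and receives independent samples. It has no access to $V$.

*Training Algorithm:* The network has one layer of weights acting on the monomials of degree at most $p$. It is trained by stochastic gradient descent on an unconstrained convex criterion. After $n$ samples, its mean squared error is at most

$$C\kappa^3\,\frac{\mathcal N}{p}+\frac{(2\kappa dp)^{Cp}}{n}.\tag{2}$$

Here $\mathcal N\le(\kappa-1)d$ is the mean squared distance of $\nabla V$ from the affine functions (Theorem 1). Throughout, $C$ and $c$ denote positive absolute constants. A degree that does not depend on $d$ therefore gives any fixed accuracy per coordinate.

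*Polynomial Approximation:* For Gaussian measures, dimension-free approximation by polynomials follows from the Hermite expansion. No such explicit expansion is available here. We prove instead that a function orthogonal to all polynomials of degree at most $p$ is erased by added noise at least as fast as in the Gaussian case (Lemma 3). This is the central step.

*Optimality:* For $\kappa=2$, $\mathcal N\le1$, and an error that includes the Jacobian, no estimator improves on (2) by more than a constant factor when $n=d^q$, with $q$ a large constant and $d\to\infty$ (Theorem 3).

### B. State-of-the-Art Methods for Learning Transport Maps

*Nonparametric Estimators:* Hütter and Rigollet [3] found the minimax rates for smooth transport maps in fixed dimension. Plug-in and entropic estimators are analyzed in [4] and [5], and general function classes, including log-concave examples, in [6]. At fixed smoothness the rates have the form $n^{-O(1/d)}$. Faster rates rely on smoothness that grows with $d$ [7], or on parametric, low-dimensional, or neural-network structure in the map [6]. We know of no earlier guarantee that is polynomial in $d$ for the whole class considered here.

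*Adaptive Methods:* Stochastic approximation has been analyzed for semi-discrete and entropically regularized transport [8], [9]. Lipshutz and Simoncelli [10] derive a recurrent circuit that shapes its responses toward a Gaussian. These works do not give such a guarantee for the unregularized map.

*Likelihood Criteria:* The criterion $E[\frac12\|S\|^2-\ln\det\nabla S]$ is classical in Gaussianization [11]. Its convexity has been used to fit polynomial maps [12], and it has been used to train gradients of convex networks [13]. We modify it so that the iterates need not be monotone or invertible.

*Analytic Tools:* We use Caffarelli's bounds on the Jacobian of $T$ [14] and Kolesnikov's identity for its second derivatives [15]. Klartag and Putterman [16] established the differentiation formulas (12) below and the monotonicity of a Rayleigh quotient under Gaussian convolution. We keep the curvature term in their computation and compare the result with the order of decay at infinite noise, as in the frequency-function method for parabolic equations [17]. Bizeul and Klartag [18] showed how dimension-free polynomial approximation, known for Gaussian and log-concave product measures, yields regression of Lipschitz functions with polynomially many samples. Our lower bound is in the spirit of their entropy bounds.

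Section II sets up the criterion, and Section III analyzes the training rule. Section IV derives three networks from it. Section V gives the lower bound, and Section VI discusses what remains open.

## II. Nonlinear Whitening

### A. Data Model and Known Facts

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|_\mu$ for the corresponding $L^2(\mu)$ norm. The Jacobian of a vector field $S$ is $\nabla S$. The polynomials of total degree at most $p$ form the space $\mathcal P_p$.

*Assumption (A1):* The distribution $\mu$ has density $e^{-V}$, where $V\in C^\infty(R^d)$ and $I\preceq\nabla^2V\preceq\kappa I$. Its mean satisfies $\|m\|\le\sqrt d$.

The lower Hessian bound is normalized to one by the choice of units. We use three known facts.

**F1** ([14], [19], [20]). The Brenier map between smooth positive densities $e^{-V_0}$ and $e^{-V_1}$ on $R^d$ is a smooth diffeomorphism. If $\nabla^2V_0\preceq bI$ and $\nabla^2V_1\succeq aI$ with $a>0$, it is $\sqrt{b/a}$-Lipschitz. Applying this to $T$ and $T^{-1}$ shows that the symmetric matrix $H=\nabla T$ satisfies

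$$I\preceq H\preceq\sqrt\kappa\,I.\tag{3}$$

**F2** ([21]). Under a density $e^{-U}$ with $U-a\|x\|^2/2$ convex, the Poincaré inequality $\operatorname{Var}f\le a^{-1}E\|\nabla f\|^2$ holds. In particular, the covariance is at most $I/a$. A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-at^2/2}$.

**F3** (integration by parts [21]). Under a smooth, strongly log-concave density $e^{-U}$ with bounded Hessian, let $L=\Delta-\nabla U\cdot\nabla$. For smooth functions whose derivatives grow at most polynomially,

$$E[fLg]=-E[\nabla f\cdot\nabla g],\qquad E(Lg)^2=E\|\nabla^2g\|^2+E[\nabla g^\top\nabla^2U\,\nabla g].\tag{4}$$

Also, $E\nabla g=\operatorname{Cov}(g,\nabla U)$ for Lipschitz $g$, and $\operatorname{Cov}(\nabla U)=E\nabla^2U$. Hence

$$\|E\nabla g\|^2\le b\operatorname{Var}g\qquad\text{if }\nabla^2U\preceq bI.\tag{5}$$

By F2 and (5), the covariance of $\mu$ satisfies $I/\kappa\preceq Q\preceq I$. By F3, the projection of $\nabla V$ on the affine fields is $Q^{-1}(x-m)$. We measure non-Gaussianity by

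$$\mathcal N=\|\nabla V-Q^{-1}(x-m)\|_\mu^2=E\Delta V-\operatorname{tr}Q^{-1}\le(\kappa-1)d.$$

The error of a field $S$ is

$$\mathcal E(S)=\|S-T\|_\mu^2+\kappa^{-1}\|\nabla S-\nabla T\|_\mu^2.$$

Since $T(x)$ is standard Gaussian, the law of $S(x)$ is within quadratic Wasserstein distance $\sqrt{\mathcal E(S)}$ of $\gamma$.

### B. A Convex Criterion

Let $\bar t=\min\{\max\{t,1\},\sqrt\kappa\}$. Define $\theta:R\to R$ by $\theta(1)=0$, $\theta'(1)=-1$, and $\theta''(t)=\bar t^{\,-2}$. Thus $\theta(t)=-\ln t$ on $[1,\sqrt\kappa]$, and $\theta$ is quadratic on each side of this interval.

For a square matrix $J$ with symmetric part $J_s$ and antisymmetric part $J_a$, put

$$h(J)=\operatorname{tr}\theta(J_s)+\tfrac12\|J_a\|^2,\qquad G(J)=-\nabla h(J)=-\theta'(J_s)-J_a.$$

If $J$ is symmetric with spectrum in $[1,\sqrt\kappa]$, then $h(J)=-\ln\det J$ and $G(J)=J^{-1}$. Our criterion is

$$\mathcal L(S)=E\,\ell_S(x),\qquad \ell_S(x)=\tfrac12\|S(x)\|^2+h(\nabla S(x)).$$

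By (3) and the change of variables formula,

$$\ell_T=\tfrac12\|T\|^2-\ln\det H=V-\tfrac d2\ln2\pi.\tag{6}$$

*Lemma 1:* Let A1 hold. For every $C^1$ field $S$ such that $S$ and $\nabla S$ grow at most polynomially,

$$\mathcal E(S)\le2\big(\mathcal L(S)-\mathcal L(T)\big)\le\|S-T\|_\mu^2+\|\nabla S-\nabla T\|_\mu^2.\tag{7}$$

*Proof:* Let $e$ be any field with the same regularity and growth, and put $\xi=e\circ T^{-1}$. Gaussian integration by parts gives $\int(y\cdot\xi-\operatorname{div}\xi)\,d\gamma=0$. In the original variables this reads

$$E\big[T\cdot e-\operatorname{tr}(H^{-1}\nabla e)\big]=0.\tag{8}$$

For $e=S-T$, the integrand is the first-order term in the expansion of $\ell_S$ about $\ell_T$.

The trace of a convex function of a symmetric matrix is convex, and $1/\kappa\le\theta''\le1$. Therefore both $h(J)-\|J\|^2/(2\kappa)$ and $\|J\|^2/2-h(J)$ are convex. The remainder in the expansion consequently lies between $\frac12(\|e\|^2+\|\nabla e\|^2/\kappa)$ and $\frac12(\|e\|^2+\|\nabla e\|^2)$. Taking expectations gives (7). □

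The field $S$ need not be a gradient. The criterion selects the Brenier map without any constraint on the network.

### C. Smoothness of the Map

*Lemma 2:* Under A1, $\|\nabla^2T\|_\mu^2\le\kappa\mathcal N$.

*Proof:* This follows from the identity of Kolesnikov [15]. The Appendix gives a full derivation. □

## III. Training Algorithm for the Nonlinear Whitening Network

### A. Adaptive Computation of the Brenier Map

Fix $p\ge1$. Let $v(x)$ be the vector of the $D=\binom{d+p}{p}\le(d+1)^p$ monomials of degree at most $p$. A weight matrix $W\in R^{d\times D}$ defines the field $S_W=Wv$.

On receiving $x(k)$, the network computes $y(k)=W(k)v(x(k))$ and $J(k)=W(k)\nabla v(x(k))$. It then updates

$$W(k+1)=W(k)+\eta(k)\Big[G(J(k))\,\nabla v(x(k))^\top-y(k)\,v(x(k))^\top\Big].\tag{9}$$

This is a stochastic gradient step for $\mathcal L(S_W)$. It takes $O(d^2D)$ arithmetic operations and one symmetric $d\times d$ eigendecomposition.

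To compare it with (1), keep only the linear monomials and let $W$ be symmetric with spectrum in $[1,\sqrt\kappa]$. The bracket in (9) is then $W^{-1}-yx^\top$. Multiplying it on the right by $W$ gives the increment $I-yy^\top$ of (1).

*Assumption (A2):* The inputs $x(k)$ are independent, each with distribution $\mu$.

*Assumption (A3):* The gains are deterministic and positive, with $\sum_k\eta(k)=\infty$ and $\sum_k\eta(k)^2<\infty$.

The analysis has three steps: 1) a decay estimate for functions orthogonal to polynomials; 2) approximation of $T$ and its Jacobian by a polynomial field; and 3) a bound for the recursion (9).

### B. Polynomial Approximation Independent of the Dimension

Let $x\sim\mu$ and $z\sim\gamma$ be independent. For $s>0$, let $\mu_s=e^{-V_s}$ be the law of $x_s=x+\sqrt s\,z$. For a continuous function $f$ of polynomial growth, define

$$f_s(y)=E[f(x)\mid x_s=y].$$

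The conditional law of $x$ has potential $V(x)+\|x-y\|^2/(2s)$, whose Hessian lies between $(1+1/s)I$ and $(\kappa+1/s)I$. Differentiation and F2 give

$$\nabla^2V_s=\frac Is-\frac{\operatorname{Cov}(x\mid x_s=y)}{s^2},\qquad\frac I{1+s}\preceq\nabla^2V_s\preceq\frac Is.\tag{10}$$

The conditional mode grows at most linearly in $y$, so all conditional moments grow polynomially. The derivatives of $f_s$ and $V_s$ in $(s,y)$ are polynomials in $y$, $1/s$, and such moments. They therefore grow polynomially, locally uniformly in $s>0$. Since $\mu_s$ has Gaussian tails, the differentiations and integrations by parts below are justified.

Both $e^{-V_s}$ and $f_se^{-V_s}$ solve the heat equation $\partial_su=\frac12\Delta u$. With $\mathcal D=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$, this gives

$$\mathcal Df_s=0,\qquad\mathcal D\nabla f_s=-\nabla^2V_s\,\nabla f_s,\qquad\frac d{ds}\int F\,d\mu_s=\int\mathcal DF\,d\mu_s.$$

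Write $L_s=\Delta-\nabla V_s\cdot\nabla$. Taking $F=f_sg_s$ yields

$$\frac d{ds}\int f_sg_s\,d\mu_s=-\int\nabla f_s\cdot\nabla g_s\,d\mu_s=\int f_s\,L_sg_s\,d\mu_s.\tag{11}$$

Next, $\mathcal D\|\nabla f_s\|^2=-\|\nabla^2f_s\|^2-2\nabla f_s^\top\nabla^2V_s\nabla f_s$. Put $a(s)=\|f_s\|_{\mu_s}^2$ and $b(s)=\|\nabla f_s\|_{\mu_s}^2$. Using (4), we obtain

$$a'=-b,\qquad b'=-\|L_sf_s\|_{\mu_s}^2-\int\nabla f_s^\top\nabla^2V_s\nabla f_s\,d\mu_s.\tag{12}$$

*Lemma 3:* Let A1 hold. If $f$ is continuous, of polynomial growth, and orthogonal to $\mathcal P_p$ in $L^2(\mu)$, then

$$\|f_s\|_{\mu_s}^2\le(1+s)^{-(p+1)}\|f\|_\mu^2\qquad\text{for all }s>0.$$

*Proof:* Assume $f\ne0$. Gaussian convolution is injective on integrable functions, so $a(s)>0$. By (4) and the Cauchy–Schwarz inequality, $b^2\le a\|L_sf_s\|_{\mu_s}^2$. Together with (10) and (12), this gives

$$\Big(\frac ba\Big)'=\frac{b'}a+\frac{b^2}{a^2}\le-\frac1{1+s}\,\frac ba.$$

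Hence $\omega(s)=(1+s)b/a=-(1+s)(\ln a)'$ is nonincreasing.

We next show that $a(s)=O(s^{-(p+1)})$ as $s\to\infty$, with a constant that may depend on $f$, $\mu$, and $d$. Translate so that $m=0$, and put

$$K(x,z)=\exp\big(x\cdot z/\sqrt s-\|x\|^2/(2s)\big).$$

The density of $x_s/\sqrt s$ relative to $\gamma$ is $E_xK(x,z)$. By Jensen's inequality, it is at least $\exp(-E\|x\|^2/(2s))\ge e^{-d/(2s)}$. With $x'$ an independent copy of $x$,

$$a(s)=\int\frac{(E_x[f(x)K(x,z)])^2}{E_xK(x,z)}\,d\gamma(z)\le e^{d/(2s)}\,E\big[f(x)f(x')e^{x\cdot x'/s}\big].$$

Expand the last exponential through order $p$. These terms have zero expectation because $f\perp\mathcal P_p$. The remainder is at most

$$s^{-(p+1)}E\big[|f(x)f(x')|\,|x\cdot x'|^{p+1}e^{|x\cdot x'|/s}\big].$$

This expectation stays bounded for large $s$ because $\mu$ has Gaussian tails, which proves the claimed decay.

Suppose $\omega(s_0)<p+1$ for some $s_0$. Monotonicity then gives

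$$a(s)\ge a(s_0)\Big(\frac{1+s_0}{1+s}\Big)^{\omega(s_0)}\qquad(s\ge s_0),$$

contradicting that decay. Thus $\omega\ge p+1$ everywhere, and $(1+s)^{p+1}a(s)$ is nonincreasing. Finally, $a(s)\le\|f\|_\mu^2$ by Jensen's inequality, and letting $s\downarrow0$ completes the proof. □

Equality holds when $\mu=\gamma$ and $f$ is a Hermite polynomial of degree $p+1$. The dimension enters only the constant of the large-$s$ estimate, and the argument uses only the exponent of that estimate.

*Lemma 4:* Under A1, every $P\in\mathcal P_p$ satisfies $\|\nabla P\|_\mu^2\le\kappa p\,\|P\|_\mu^2$.

*Proof:* The case $p=0$ is clear. Apply the induction hypothesis to the partial derivatives of $P$. With (4), this gives

$$\|LP\|_\mu^2\le\|\nabla^2P\|_\mu^2+\kappa\|\nabla P\|_\mu^2\le\kappa p\|\nabla P\|_\mu^2.$$

Now use $\|\nabla P\|_\mu^2\le\|P\|_\mu\|LP\|_\mu$. □

*Lemma 5:* Let A1 hold, and let $\Pi_p$ be the orthogonal projection on $\mathcal P_p$ in $L^2(\mu)$. If $g$ is smooth and Lipschitz with $\|\nabla^2g\|_\mu<\infty$, then for every $p\ge1$,

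$$\|g-\Pi_pg\|_\mu^2\le\|\nabla(g-\Pi_pg)\|_\mu^2\le\frac{C\kappa^2}{p}\|\nabla^2g\|_\mu^2.$$

*Proof:* The first inequality is the Poincaré inequality. For the second, subtract a linear function so that $E\nabla g=0$. This changes neither side. By F2,

$$B^2:=\|\nabla^2g\|_\mu^2+\kappa\|\nabla g\|_\mu^2\le2\kappa\|\nabla^2g\|_\mu^2.$$

*Step 1: Loss of gradient energy under noise.* The conditional Poincaré constant is at most $s$. Therefore

$$E\operatorname{Var}(g\mid x_s)\le s\|\nabla g\|_\mu^2.\tag{13}$$

Since $\nabla g_s=\operatorname{Cov}(g,x\mid x_s)/s$ and $\operatorname{Cov}(x\mid x_s)\preceq sI$, it follows that

$$\delta(s):=\|\nabla g\|_\mu^2-\|\nabla g_s\|_{\mu_s}^2\ge0.$$

By (12), $\delta$ is nondecreasing and $\delta(s)\ge\int_0^s\|L_tg_t\|_{\mu_t}^2dt$.

Integrate the first identity in (12), using (13) at $s=0$. Then apply (5) and F2 to the conditional law:

$$\int_0^s\|\nabla g_t\|_{\mu_t}^2dt=E\operatorname{Var}(g\mid x_s)\ge\frac{s}{1+\kappa s}\,E\big\|E[\nabla g\mid x_s]\big\|^2\ge\frac{s\big(\|\nabla g\|_\mu^2-s\|\nabla^2g\|_\mu^2\big)}{1+\kappa s}.$$

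The right side is at least $s\|\nabla g\|_\mu^2-s^2B^2$. Hence $\int_0^s\delta\le s^2B^2$, and $s\delta(s)\le\int_s^{2s}\delta\le4s^2B^2$. We conclude that

$$\int_0^s\|L_tg_t\|_{\mu_t}^2dt\le4sB^2.\tag{14}$$

*Step 2: Approximation of the function.* Let $p\ge2$, $f=g-\Pi_pg$, and $w(s)=(1+s)^{-(p+1)/2}$. The integral $\int f_sg_s\,d\mu_s=E[f(x)g_s(x_s)]$ tends to $E[fg]=\|f\|_\mu^2$ as $s\downarrow0$, by (13). It tends to zero as $s\to\infty$, by Lemma 3. Thus (11) and Lemma 3 give

$$\|f\|_\mu^2\le\|f\|_\mu\int_0^\infty w(s)\|L_sg_s\|_{\mu_s}\,ds.$$

Since $w$ decreases to zero, (14) implies $\int w\|L_sg_s\|_{\mu_s}^2ds\le4B^2\int w\,ds$. By the Cauchy–Schwarz inequality,

$$\|g-\Pi_pg\|_\mu\le2B\int_0^\infty w\,ds=\frac{4B}{p-1}\le\frac{8B}p.\tag{15}$$

The final bound also holds for $p=1$, by the Poincaré inequality.

*Step 3: Approximation of the gradient.* Put $P_j=\Pi_{2^jp}\,g$. Then $\|P_{j+1}-P_j\|_\mu\le\|g-P_j\|_\mu$. Lemma 4 and (15) give

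$$\|\nabla(P_{j+1}-P_j)\|_\mu\le\sqrt{2^{j+1}\kappa p}\;\frac{8B}{2^jp}.$$

These bounds sum to at most $39B\sqrt{\kappa/p}$. Since $P_j\to g$ in $L^2(\mu)$, the limit of $\nabla P_j$ is $\nabla g$. Therefore $\|\nabla(g-P_0)\|_\mu\le39B\sqrt{\kappa/p}$, as required. □

### C. Convergence and Finite-Sample Error

Let $\Lambda(x)=\|v(x)\|^2+\|\nabla v(x)\|^2$, and let $Z(W,x)$ be the gradient of $\ell_{S_W}(x)$ with respect to $W$. Since $G$ is 1-Lipschitz, $Z(\cdot,x)$ is $\Lambda(x)$-Lipschitz. The matrix $E[vv^\top]$ is positive definite, so $\mathcal L(S_W)$ is strongly convex in $W$. Denote its minimizer by $W_p$.

*Lemma 6:* Let A1 hold. There is an absolute constant $C_0\ge1$ such that, with $\Gamma=\Gamma_p=(2\kappa dp)^{C_0p}$,

$$E[vv^\top]\succeq I/\Gamma,\qquad E\Lambda^2\le\Gamma,\qquad\|W_p\|^2\le\Gamma,\qquad E\|Z(W_p,x)\|^2\le\Gamma.$$

*Proof:* See the Appendix. □

**Theorem 1:** Let A1–A3 hold, and let $p\ge1$.

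1. From any initial weights, algorithm (9) converges with probability one to $W_p$, and $\mathcal E(S_{W_p})\le C\kappa^3\mathcal N/p$.
2. With $W(0)=0$ and $\eta(k)=2\Gamma/(k+4\Gamma^3)$, for every $n\ge1$,

$$E\,\mathcal E(S_{W(n)})\le C\kappa^3\frac{\mathcal N}p+\frac{8\Gamma^5}n.\tag{16}$$

*Proof:* Apply Lemma 5 to each component of $T$, which is smooth and Lipschitz by F1. Lemmas 1 and 2 give

$$2\big(\mathcal L(S_{W_p})-\mathcal L(T)\big)\le2\big(\mathcal L(\Pi_pT)-\mathcal L(T)\big)\le\frac{C\kappa^2}p\|\nabla^2T\|_\mu^2\le C\kappa^3\frac{\mathcal N}p.\tag{17}$$

By (7), this also bounds $\mathcal E(S_{W_p})$.

Let $r_k=\|W(k)-W_p\|^2$. By Lemma 6, the criterion is $(1/\Gamma)$-strongly convex, and $E\|Z(W,x)\|^2\le2\Gamma\|W-W_p\|^2+2\Gamma$. Hence

$$E[r_{k+1}\mid x(0),\dots,x(k-1)]\le\big(1-2\eta(k)/\Gamma+2\Gamma\eta(k)^2\big)r_k+2\Gamma\eta(k)^2.\tag{18}$$

Once $\eta(k)\le1/(2\Gamma^2)$, the factor multiplying $r_k$ is at most $1-\eta(k)/\Gamma$. From then on, $r_k+2\Gamma\sum_{j\ge k}\eta(j)^2$ is a nonnegative supermartingale, and $\sum_k\eta(k)Er_k<\infty$. Thus $r_k$ converges with probability one. Its limit is zero because $\sum_k\eta(k)=\infty$. This proves 1).

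With the gains in 2), the condition $\eta(k)\le1/(2\Gamma^2)$ holds from the start. For $t=k+4\Gamma^3$, (18) gives

$$Er_{k+1}\le(1-2/t)\,Er_k+8\Gamma^3/t^2.$$

Since $r_0\le\Gamma$, induction yields $Er_k\le8\Gamma^4/t$. The gradient of the criterion vanishes at $W_p$ and has Lipschitz constant at most $E\Lambda\le\Gamma$. Therefore

$$2E\big[\mathcal L(S_{W(n)})-\mathcal L(S_{W_p})\big]\le8\Gamma^5/n.\tag{19}$$

Add (17) and (19), and apply (7). □

*Corollary 1:* Let A1 and A2 hold, and let $0<\varepsilon\le1$. With $p=\lceil C\kappa^4/\varepsilon\rceil$ and the initial weights and gains of Theorem 1, part 2), algorithm (9) achieves

$$E\|S_{W(n)}-T\|_\mu^2\le\varepsilon d$$

using at most $(2\kappa dp)^{Cp}$ samples, weights, and operations. For fixed $\kappa$ and $\varepsilon$, this is polynomial in $d$.

*Proof:* Use $\mathcal N\le\kappa d$ and $n=\lceil16\Gamma^5/\varepsilon\rceil$ in (16). □

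*Further Remarks on Algorithm (9):* Since $\|T\|_\mu^2=d$, the quantity $\varepsilon$ is the relative mean squared error. For $p=1$, the mean increment in (9) vanishes at the field $Q^{-1/2}(x-m)$, so the limit is the linear whitening of [1]. For Gaussian data, $\mathcal N=0$ and this is the limit at every degree.

## IV. Networks Built on the Algorithm

### A. A Growing Network

Train in stages $p=1,2,\dots$. Stage $p$ runs (9) at degree $p$ on the next $\lceil2^{p+3}\Gamma_p^5\rceil$ inputs, with the initial weights and gains of Theorem 1, part 2). Its result $S^{(p)}$ serves as the output map until the next stage ends.

**Theorem 2:** Under A1 and A2, $\mathcal E(S^{(p)})\to0$ with probability one. Thus the learned map and its Jacobian converge in $L^2(\mu)$ to $T$ and $\nabla T$.

*Proof:* The nonnegative variables $X_p=2(\mathcal L(S^{(p)})-\mathcal L(S_{W_p}))$ satisfy $EX_p\le2^{-p}$ by (19). Hence $\sum_pX_p<\infty$ with probability one. By (7) and (17), $\mathcal E(S^{(p)})\le C\kappa^3\mathcal N/p+X_p$. □

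### B. Network for Log-Likelihood Features

The Gaussian feature in [1] is the squared norm of the whitened pattern. It is twice the negative log-density, up to a constant. For non-Gaussian data, the counterpart of the negative log-density is

$$\hat V(x)=\tfrac12\|S(x)\|^2+h(\nabla S(x))+\tfrac d2\ln2\pi.$$

A fixed second layer computes it from the output and the Jacobian.

*Corollary 2:* Under A1, every polynomial field $S$ satisfies

$$\int|\hat V-V|\,d\mu\le\sqrt{\kappa\,\mathcal E(S)}+\tfrac12\kappa\,\mathcal E(S).$$

*Proof:* By (6), $\hat V-V=\ell_S-\ell_T$. Expand it as in Lemma 1. The remainder is nonnegative and has mean at most $\kappa\mathcal E(S)/2$. The first-order term is $y\cdot\xi-\operatorname{div}\xi$ at $y=T(x)$. By Gaussian integration by parts, its second moment is at most $\|\xi\|_\gamma^2+\|\nabla\xi\|_\gamma^2$. Since $H^{-1}\preceq I$, this is at most $\kappa\mathcal E(S)$. □

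The bound concerns patterns from the class on which the network was trained. It says nothing about patterns from other classes.

### C. Network for Data with Hard Boundaries

The upper Hessian bound excludes some natural data, such as a Gaussian restricted to a convex set. For these, a randomized network still transports the data almost optimally. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

*Corollary 3:* Let $\mu$ have a density $e^{-V}$ with $V-\|x\|^2/2$ convex, possibly taking the value $+\infty$, and let $\|m\|\le\sqrt d$. Let A2 hold and fix $0<\varepsilon\le1$. Using $d^{O(\varepsilon^{-5})}$ samples and operations, one can train a randomized network such that, with probability at least $0.9$ over the training, its output $y$ on a fresh input $x$ satisfies

$$\mathsf W_2(\operatorname{law}(y),\gamma)\le\sqrt{\varepsilon d},\qquad\big(E\|y-x\|^2\big)^{1/2}\le\mathsf W_2(\mu,\gamma)+3\sqrt{\varepsilon d}.$$

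*Proof:* Feed the network $x_\varepsilon/\sqrt{1+\varepsilon}$, where $x_\varepsilon=x+\sqrt\varepsilon z$. Formula (10) needs only F2, so this input satisfies A1 with $\kappa=2/\varepsilon$. Corollary 1 with accuracy $\varepsilon/10$ and Markov's inequality give squared error at most $\varepsilon d$ with probability at least $0.9$.

Rescaling the argument of a convex gradient by a positive scalar gives another convex gradient. Thus $y$ is within root mean square distance $\sqrt{\varepsilon d}$ of the optimal Gaussian image of $x_\varepsilon$. Both claims follow from the triangle inequality, since $E\|x_\varepsilon-x\|^2=\varepsilon d$ and $\mathsf W_2(\mu_\varepsilon,\gamma)\le\mathsf W_2(\mu,\gamma)+\sqrt{\varepsilon d}$. □

## V. A Matching Lower Bound

Let $\mathcal M_d$ consist of the distributions satisfying A1 with $\kappa=2$ and $\mathcal N\le1$. Define the minimax risk

$$R(n,d)=\inf_{\hat S}\ \sup_{\mu\in\mathcal M_d}E\,\mathcal E(\hat S).$$

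The infimum is over all estimators based on $n$ independent samples, with no limit on storage or computation.

**Theorem 3:** There are absolute constants $c,C,q_0>0$ such that, for each integer $q\ge q_0$ and all sufficiently large $d$ (depending on $q$),

$$\frac cq\le R(d^q,d)\le\frac Cq.$$

Algorithm (9) attains the upper bound.

*Proof:* Take $q_0=12C_0$ and $p=\lfloor q/q_0\rfloor$. If $d\ge4p$, then $\Gamma^5\le d^{10C_0p}\le d^{5q/6}$, and (16) gives the upper bound for large $d$. The lower bound is proved in the Appendix. □

On this class, a small fixed error $\varepsilon$ therefore requires $d^{\Theta(1/\varepsilon)}$ samples. Pooling the data can improve on the one-pass rule only by a constant factor in the exponent.

## VI. Concluding Remarks

For well-conditioned log-concave data, the full nonlinear counterpart of $Q^{-1/2}$ can be learned from a stream, to any fixed relative accuracy, at a cost polynomial in the dimension. The reason is that the degree needed to approximate the map does not grow with $d$.

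The exponents are large, and we report no simulations. Unlike (1), the update evaluates a function of a $d\times d$ matrix and is not local. At finite degree the learned field need not be invertible. Theorem 3 concerns the error that includes the Jacobian, at bounded $\mathcal N$. It does not show that the exponent in Corollary 1 is optimal, nor that the powers of $\kappa$ are necessary.

Two questions remain. The first is whether strong log-concavity can be replaced by log-concavity with identity covariance, which a preceding $Q^{-1/2}$ layer would supply. The proof of Lemma 3 uses the lower Hessian bound essentially. The second is whether the map between two unknown classes can be learned as efficiently, since our criterion uses the known density of the target.

## Appendix

*Proof of Lemma 2:* Put $A=H^{-1}$, $w=\operatorname{tr}H$, and

$$R=\sum_i\operatorname{tr}\big(A\,\partial_iH\,A\,\partial_iH\big).$$

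By (3), $R\ge\|\nabla^2T\|^2/\kappa$, and hence $\|\nabla w\|^2\le d\kappa R$. Take the Laplacian of (6), using the symmetry of the derivatives of the gradient field $T$:

$$\Delta V=\|H\|^2+T\cdot\nabla w-\operatorname{tr}(A\nabla^2w)+R.$$

Let $\chi$ be a smooth, compactly supported cutoff with values in $[0,1]$. Multiply by $\chi^2$ and apply (8) to $e=\chi^2\nabla w$. This gives

$$E[\chi^2R]=E\big[\chi^2(\Delta V-\|H\|^2)\big]-2E[\chi\,\nabla\chi^\top A\nabla w].$$

The last term has absolute value at most $2\sup\|\nabla\chi\|\,(d\kappa E[\chi^2R])^{1/2}$. Let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$. The inequality first shows that $E[\chi^2R]$ stays bounded, and then that $ER=E\Delta V-E\|H\|^2$.

It remains to show that $E\|H\|^2\ge\operatorname{tr}Q^{-1}$. Applying (8) to all linear fields gives

$$\bar A:=EA=E[(x-m)T^\top].$$

Since $E[TT^\top]=I$, the covariance of $x-m-\bar AT$ is $Q-\bar A^2$. Thus $\bar A^2\preceq Q$. The function $X\mapsto\operatorname{tr}X^{-2}$ is convex on positive definite matrices, so

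$$E\|H\|^2=E\operatorname{tr}A^{-2}\ge\operatorname{tr}\bar A^{-2}\ge\operatorname{tr}Q^{-1}.$$

Hence $ER\le\mathcal N$. □

*Proof of Lemma 6:* By A1 and F2, $(E\|x\|^j)^{1/j}\le C\sqrt{d+j}$ for $j\ge1$. Also, $\Lambda(x)\le D(1+p^2)(1+\|x\|)^{2p}$. These give $E\Lambda^2\le(2dp)^{Cp}$.

Let $P=\sum_\alpha c_\alpha x^\alpha\in\mathcal P_p$. Expand $\partial^\alpha P(0)=\alpha!\,c_\alpha$ in its finite Taylor series about $x$, and average over $x$. Repeated use of Lemma 4 gives

$$|c_\alpha|\le\sum_{j=0}^{p-|\alpha|}\frac{\|\nabla^j\partial^\alpha P\|_\mu\,(E\|x\|^{2j})^{1/2}}{j!}\le(2\kappa dp)^{Cp}\|P\|_\mu.$$

Summing the squares over $\alpha$ shows that the smallest eigenvalue $\lambda$ of $E[vv^\top]$ is at least $(2\kappa dp)^{-Cp}$.

Compare $S_{W_p}$ with the zero field in (7). This gives $\|S_{W_p}-T\|_\mu^2\le(1+\kappa)d$. Hence $\|S_{W_p}\|_\mu^2\le6\kappa d$ and $\|W_p\|^2\le6\kappa d/\lambda$.

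Finally, $G(0)=2I$, so $\|Z(W_p,x)\|\le\Lambda(x)\|W_p\|+2\sqrt{\Lambda(x)}$. All four claims follow for a sufficiently large $C_0$. □

*Proof of the Lower Bound in Theorem 3:* Set $p=q+1$ and $r=\lfloor d/p\rfloor$. Limits are taken as $d\to\infty$ with $p$ fixed. Let $\gamma_0$ be the centered Gaussian with covariance $\frac23I$, so that $z=\sqrt{3/2}\,x$ is standard under $\gamma_0$. Derivatives are taken in $z$ unless marked otherwise.

*Construction.* Split the first $pr$ coordinates of $z$ into blocks $z^1,\dots,z^p\in R^r$. For a tensor $\tau\in(R^r)^{\otimes p}$ with independent standard Gaussian entries, define

$$F_\tau(z)=p^{-1/2}r^{-p/2}\,\tau[z^1,\dots,z^p].$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,2]$ and zero on $[3,\infty)$. Put

$$w_\tau=\chi(\|z\|^2/d)\,\chi(\|\nabla F_\tau\|^2),\qquad u_\tau=\tfrac1{10}w_\tau\sin F_\tau,\qquad d\mu_\tau\propto e^{u_\tau}d\gamma_0.$$

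Call $\tau$ *good* if it has the following two properties, for a suitable constant $C_p$ and sequence $\delta_d\to0$:

1. $|\tau[a_1,\dots,a_p]|\le C_p\sqrt r$ for all unit vectors $a_1,\dots,a_p$.
2. $\gamma_0\{w_\tau\ne1\}\le\delta_d$.

Both hold with probability tending to one. The first follows from a union bound over a $1/(2p)$-net of each unit sphere. For the second, note that given $z$, the gradient of $F_\tau$ in block $j$ is centered Gaussian with covariance $p^{-1}r^{-p}\prod_{i\ne j}\|z^i\|^2I$. Its squared norm tends to $1/p$ in probability. Hence $\|\nabla F_\tau\|^2\to1$ and $\|z\|^2/d\to1$ in probability, jointly over $(\tau,z)$, and Markov's inequality applies.

*Membership in $\mathcal M_d$.* Let $\tau$ be good. On $\|z\|^2\le3d$, every $k$th derivative of $F_\tau$ along unit vectors is $O(d^{(1-k)/2})$ for $k=1,2,3$, with constants depending on $p$. Therefore the gradient of $w_\tau$ and the operator norm of its Hessian are uniformly $o(1)$.

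On the support of $w_\tau$ we have $\|\nabla F_\tau\|^2\le3$. Converting to the variable $x$ gives

$$|u_\tau|\le0.1,\qquad\|\nabla_xu_\tau\|^2\le0.045+o(1),\qquad\|\nabla_x^2u_\tau\|_{\rm op}\le0.45+o(1).$$

The potential of $\mu_\tau$ is $\frac34\|x\|^2-u_\tau$ up to a constant, so its Hessian lies between $I$ and $2I$. Its gradient has mean zero, which gives $m=\frac23E\nabla_xu_\tau$ and $\|m\|\le1$. Since $\mathcal N$ is the squared distance of that gradient from the affine fields, $\mathcal N\le E\|\nabla_xu_\tau\|^2\le1$. Thus $\mu_\tau\in\mathcal M_d$. Also, $|\ln(d\mu_\tau/d\gamma_0)|\le0.2$.

*A large separated family.* For independent $\tau$ and $\tau'$, let $X=\|\sin F_\tau-\sin F_{\tau'}\|_{\gamma_0}$. Given $z$, the variables $F_\tau(z)$ and $F_{\tau'}(z)$ are independent centered Gaussians whose variance tends to $1/p$ in probability. Therefore

$$EX^2\to1-e^{-2/p}>1/p.$$

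Since $\|F_\tau\|_{\gamma_0}=p^{-1/2}r^{-p/2}\|\tau\|$ and $p\ge2$, the variable $X$ is an $r^{-p/2}$-Lipschitz function of $(\tau,\tau')$. By F2 its variance tends to zero, so $EX\ge p^{-1/2}$ for large $d$, and

$$P\big\{X<\tfrac12p^{-1/2}\big\}\le\exp(-r^p/(8p)).$$

Draw $M=\lfloor\exp(r^p/(32p))\rfloor$ independent tensors. With probability tending to one, every pair has $X\ge\frac12p^{-1/2}$ and at least half of the tensors are good. Fix such a draw and keep the good ones. By property 2), distinct members satisfy $\|u_\tau-u_{\tau'}\|_{\gamma_0}^2\ge c/p$. Each $u_\tau$ is odd in $z^1$, so it has mean zero under $\gamma_0$.

*Separation of the maps.* Let $\zeta=\ln(d\mu_\tau/d\mu_{\tau'})$. Then $|\zeta|\le0.4$, and $\zeta$ differs from $u_\tau-u_{\tau'}$ by a constant. Consequently

$$0.4\ge\mathrm{KL}(\mu_\tau\Vert\mu_{\tau'})=\int(e^{-\zeta}-1+\zeta)\,d\mu_\tau\ge c\int\zeta^2d\gamma_0\ge c/p.$$

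Let $T_\tau$ be the Brenier map of $\mu_\tau$. By (6), this divergence equals $\mathcal L(T_{\tau'})-\mathcal L(T_\tau)$, with $\mathcal L$ computed under $\mu_\tau$. Define $\|S\|_*^2=\|S\|_{\gamma_0}^2+\|\nabla_xS\|_{\gamma_0}^2$. Lemma 1 and the bounded density ratios give

$$\|T_\tau-T_{\tau'}\|_*^2\ge c/p.$$

The same ratios give $\mathcal E(S)\ge c\|S-T_\tau\|_*^2$ under $\mu_\tau$, for every field $S$.

*Conclusion.* Choose $\tau$ uniformly from the family, and let the estimator see $n=d^{p-1}$ samples from $\mu_\tau$. Decode $\tau$ as the member whose map is nearest to $\hat S$ in $\|\cdot\|_*$. By Fano's inequality [22], the decoding fails with probability at least

$$1-\frac{0.4\,n+\ln2}{\ln(M/2)},$$

which tends to one because $n=o(r^p)$. When it fails, $\|\hat S-T_\tau\|_*$ is at least half the minimum separation. The average of $E\,\mathcal E(\hat S)$ over the family is therefore at least $c/p$ for large $d$. □
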